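# LIMITS OF FORWARD AND BACKWARD INTEGRATION FOR CONTINUOUS LINEAR-PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Bellman [1] and Tyndall [2] treated bottleneck problems by duality, which certifies a solution but does not produce one. Larsen and Polak [3] gave a constructive procedure, which also allows a time delay. One integrates a multiplier equation backward, reads off which activities are to be run, and integrates the state equation forward. If the resulting plan is feasible, it is optimal. Their Theorem 9 guarantees a solution when the matrix $B$ multiplying the activities is the identity, there is no delay, and the other constraint data are nonnegative. They leave open what should be done when the plan is infeasible. Exact algorithms have since been found for separated problems [4], but Bellman's general problem is still listed as open in [5].

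The natural remedy is to integrate more often, using other and larger systems of differential equations. We call each integration a *sweep* and its number of equations its *order*. The equations may be nonlinear and may contain unit delays. They must be continuous in the data and in the earlier trajectories, and Lipschitz in their own unknowns, but no bound is placed on their moduli of continuity. The final decision to run an activity may be discontinuous. We prove two results about such methods.

The first is an alternative (Theorem 2). Let $B$ be the identity, let the right-hand side be positive and continuously differentiable, and let the other matrices, including the delay matrix, be arbitrary. Then either the Larsen–Polak procedure solves the problem for every bounded measurable objective, or no finite sequence of sweeps does so. In the second case there is a lower bound on the error which, for the given constraints, depends only on the number and order of the sweeps.

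The second is a sharp rate (Theorems 3 and 4). We take a problem with two activities which fails the hypotheses of their Theorem 9 by one negative entry. For $m\ge50$, the least worst-case error in the optimal value after $k$ sweeps of order $m$ lies between $(c_1/m)^{2k}$ and $(c_2/m)^{2k}$, with absolute constants. The appendix shows that the lower bound also occurs with nonnegative constraint data when $B$ is not the identity.

The closest earlier bounds concern repeated passes over a finite list. Munro and Paterson [6] treated the median under comparisons. Guha and McGregor [7] and Chakrabarti, Cormode and McGregor [8] bounded the number of bits needed for the median. Assadi, Karpov and Zhang [9] did so for linear programs in two variables. Our nested instances follow the pointer-chasing idea of this literature. Bit bounds can be applied to a Lipschitz method by rounding, but the resulting error bound tends to zero as the Lipschitz constants grow. Abelson's bounds [10] count real numbers, but concern differentiable messages and exact answers.

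Continuous real-valued information can be surprisingly strong. Krieg, Novak and Ullrich [11] recover a vector in $R^N$ to any accuracy from about $\log_2N$ adaptive continuous measurements, and Ullrich [12] proves a corresponding lower bound. Our problem differs in that the data need not be recovered, and the two parts of the time interval need only agree on one price. Our topological tool, Lemma 3, is an elementary form of a Lusternik–Schnirelmann argument (compare [13]), and we claim no novelty for it. Our upper bound adapts the q-digest [14], in the top-down form used in [15].

## NOTATION

Vector inequalities and the positive part $(\cdot)^+$ are taken componentwise. Relations between measurable functions hold almost everywhere. We write $C^j$ for row $j$ of a matrix $C$, $U_i$ for diagonal entry $i$ of a diagonal matrix $U$, and $|J|$ for the length of an interval $J$.

Functions of time are extended by zero outside $[0,T]$. The symbol $f[t]$ denotes the list of values $f(t+\nu)$ for integers $|\nu|\le\lceil T\rceil$.

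## STATEMENT OF THE PROBLEM

Let $C,D$ be constant $n\times n$ matrices, and let $b:[0,T]\to R^n$ be continuously differentiable with positive components. Put

$$Kx(t)=\int_0^t Cx(s)\,ds+\int_0^t Dx(s-1)\,ds .$$

<u>Primal Problem</u>: Given a bounded measurable $a$, maximize $\int_0^Ta(t)x(t)\,dt$ over bounded measurable $x$ satisfying

$$0\le x\le b+Kx. \tag{1}$$

We call $w=b+Kx$ the *capacity*. By Gronwall's inequality, the feasible plans are uniformly bounded.

A *rule* is a measurable diagonal matrix $U(t)$ with entries in $[0,1]$. Its *plan* is the unique solution of $x=U(b+Kx)$. This plan is feasible exactly when its capacity is nonnegative. Every feasible $x$ is the plan of some rule.

The procedure of [3] solves

$$\dot\lambda(t)=(a(t)-\lambda(t))^+C+(a(t+1)-\lambda(t+1))^+D,\qquad\lambda(T)=0, \tag{2}$$

and uses the rule with $\Lambda_i=1$ where $a_i>\lambda_i$ and $\Lambda_i=0$ elsewhere. Put $y=(a-\lambda)^+$. Changing the order of integration gives $\int\lambda x=-\int y\,Kx$. Hence every feasible $x$ satisfies

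$$\int ax=\int(a-\lambda)x-\int y\,Kx\le\int yb,$$

with equality for the plan of $\Lambda$ if that plan is feasible.

<u>Definition</u>: A *forward sweep of order* $m_j$, following sweeps $s_1,\dots,s_{j-1}$, is an initial value problem in $R^{m_j}$ of the form

$$\begin{aligned}\dot s_j(t)&=f_j\big(t;\ s_j(t),s_j(t-1),\dots,s_j(t-\lceil T\rceil);\ a[t],s_1[t],\dots,s_{j-1}[t]\big),\\ s_j(0)&=f_j^0\big(s_1(0),\dots,s_{j-1}(0)\big).\end{aligned} \tag{3}$$

Here $f_j^0$ is continuous. The function $f_j$ is measurable in $t$, continuous in the other arguments, bounded on bounded sets, and uniformly Lipschitz in the values of $s_j$. A *backward sweep* starts at $T$ and uses $s_j(t),s_j(t+1),\dots$ instead.

<u>Definition</u>: A *sweep method* is a finite sequence of sweeps $s_1,\dots,s_k$, in any prescribed directions, with two outputs:

(i) an *estimate* of the optimal value, which is any function of the values of $s_1,\dots,s_k$ at the end of $[0,T]$ where the last sweep stops;

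(ii) a rule $\Lambda(t)$, which is any Borel function of $t,a[t],s_1[t],\dots,s_k[t]$. The plan of this rule is the plan of the method.

All the defining functions may depend on $C,D,b,T$, but they are chosen before $a$ is given.

The Larsen–Polak procedure is a sweep method with one sweep of order $n+1$, the extra equation accumulating $\int yb$. A sweep with $f_j=0$ carries numbers from one end of the interval to the other. Shooting methods with continuous updates are therefore included.

The following scalar problem underlies all our bounds.

<u>Allocation Problem</u>: For measurable $\alpha:[0,1]\to[0,1]$, find

$$V(\alpha)=\max\Big\{\int_0^1\alpha\xi:\ 0\le\xi\le1,\ \int_0^1\xi\le\tfrac12\Big\}=\min_{\theta\ge0}\Big\{\frac\theta2+\int_0^1(\alpha-\theta)^+\Big\}. \tag{4}$$

The minimum is attained at a median $\theta^*\in[0,1]$ of $\alpha$. The maximum is attained by a $\xi$ of integral $\frac12$ which equals $1$ where $\alpha>\theta^*$ and $0$ where $\alpha<\theta^*$. For any measurable $\xi:[0,1]\to[0,1]$,

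$$\int\alpha\xi=V(\alpha)-R(\alpha,\xi)+\theta^*\Big(\int\xi-\tfrac12\Big), \tag{5}$$

where

$$R(\alpha,\xi)=\int_0^1\big[(\alpha-\theta^*)^+(1-\xi)+(\theta^*-\alpha)^+\xi\big]\,dt\ \ge0 .$$

## REFORMULATION OF THE PROBLEM

We regard a sweep as a means of passing information between parts of the time interval. Let $p,q$ range over a finite-dimensional cube $P$.

<u>Definition</u>: A *dialogue of orders* $m_1,\dots,m_k$ is a sequence of messages $\sigma_j\in R^{m_j}$. Each message is a function of the earlier messages and of a prescribed one of the parameters $p,q$. For fixed earlier messages, it is continuous in that parameter.

<u>Lemma 1</u>: Apply a method with sweeps of orders $m_1,\dots,m_k$ to an objective $a$ which depends continuously, in the supremum norm, on $(p,q)$.

(i) Let $T=1$ and $0<\tau<1$. Suppose that $a$ depends only on $p$ before $\tau$ and only on $q$ after $\tau$. Then $s_1(\tau),\dots,s_k(\tau)$ form a dialogue. On each side of $\tau$, the trajectories are determined by the messages and that side's parameter. On the side where the last sweep starts, the last message is not needed.

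(ii) Let $T$ be arbitrary, and let $I\subset[0,T]$ be a compact interval with no point congruent to $0$ or $T$ modulo $1$. Suppose that $a$ is fixed outside $I$, depends only on $p$ on the left half of $I$, and depends only on $q$ on the right half. Then there is a dialogue of at most $2k\lceil T\rceil$ messages, of orders at most $\max m_j$, which determines the estimate. Together with $p$, it also determines $\Lambda$ on the left half of $I$.

<u>Proof</u>: On any subinterval, the solution of the differential equation in (3) is unique. It depends continuously on its entering value and on the other functions in the equation, by Gronwall's inequality and dominated convergence.

In (i), the shifted arguments vanish almost everywhere. On the side where it starts, $s_j$ is determined by $a$ and the earlier trajectories on that side. On the other side one needs $s_j(\tau)$ in addition. The assertions follow by induction on $j$.

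In (ii), at most $\lceil T\rceil$ integer translates of $I$ lie in $[0,T]$, and the others miss it. Their halves and the remaining gaps divide $[0,T]$ into left, right and neutral pieces. Apart from endpoints, congruent instants lie in pieces of the same kind. Both $0$ and $T$ lie in neutral pieces.

Announce the state as a message whenever a sweep leaves a left or right piece. Now follow the sweeps in order, piece by piece. The equation on a piece involves only its own unknown, the objective, and trajectories already computed on pieces of the same kind. By induction, every entering value, and the whole solution on a neutral piece, is a function of the earlier messages. The solution on a left or right piece depends in addition, continuously, on $p$ or $q$ respectively. This completes the proof.

## TOPOLOGICAL APPROACH

<u>Essential Sets</u>. Let $P=[-1,1]^{\mathcal T}$ for a finite set $\mathcal T$, and let $S\subset\mathcal T$. The next definition is a version of the essential families of dimension theory.

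<u>Definition</u>: A continuous map $g:P\to R^S$ is *$S$-admissible* if $p_vg_v(p)>0$ whenever $v\in S$ and $|p_v|=1$. A compact set $X\subset P$ is *$S$-essential* if every $S$-admissible map has a zero in $X$. For empty $S$, this means that $X$ is nonempty.

The Poincaré–Miranda theorem [16] states that a continuous $g:P\to R^{\mathcal T}$ has a zero if $p_vg_v(p)\ge0$ whenever $|p_v|=1$. Thus $P$ is $\mathcal T$-essential.

<u>Lemma 2</u>: If $X$ is $S$-essential, $v\in S$ and $|c|<1$, then $X\cap\{p_v=c\}$ is $S'$-essential for every $S'\subset S\setminus\{v\}$.

<u>Proof</u>: To an $S'$-admissible map append the component $p_v-c$, and the components $p_u$ for the remaining $u\in S$. The result is $S$-admissible and so has a zero in $X$.

<u>Lemma 3</u>: Let $X$ be $S$-essential, let $S$ be the disjoint union of $S_0,\dots,S_m$, and let $F:X\to R^m$ be continuous. Then some fiber $F^{-1}(y)$ is $S_i$-essential for some $i$.

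<u>Proof</u>: Suppose not. Then, for each $i$, the open sets

$$R^m\setminus F(X\cap\{g=0\}),\qquad g\ \ S_i\text{-admissible},$$

cover the compact set $F(X)$. Let $\varepsilon>0$ be a Lebesgue number for all $m+1$ covers.

For $i=0,\dots,m$ consider the family of disjoint closed cubes

$$\nu+\frac{i}{m+1}(1,\dots,1)+\Big[0,\frac m{m+1}\Big]^m,\qquad\nu\in Z^m .$$

Each coordinate of a point falls in the gaps of at most one family. Hence the $m+1$ families together cover $R^m$. Scale them so that the cubes have diameter less than $\varepsilon$.

Fix $i$. The nonempty sets $F^{-1}(Q)$, with $Q$ in family $i$, are finitely many, compact and disjoint. For each there is an $S_i$-admissible map $g^Q$ with no zero on it. Choose a continuous partition of unity $(\varphi_Q)$ on $P$ with $\varphi_Q=1$ on $F^{-1}(Q)$. Then $g^i=\sum\varphi_Qg^Q$ is $S_i$-admissible and has no zero on any of these sets. If there are no such sets, take any $S_i$-admissible $g^i$.

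The map $(g^0,\dots,g^m)$ is $S$-admissible and has no zero in $X$, a contradiction.

<u>Indistinguishable Objectives</u>. We now arrange that, whichever block of one parameter a message leaves undetermined, the other parameter can move the median into that block.

<u>Theorem 1</u>: Given positive integers $m_1,\dots,m_k$, put

$$h=\frac1{10}\prod_{j=1}^k\frac1{5m_j+5}. \tag{6}$$

There are a cube $P$ and piecewise linear functions $\alpha_{p,q}:[0,1]\to[0,1]$, with Lipschitz constant at most $4$, which depend continuously on $(p,q)\in P\times P$. On $[0,\frac12]$ they increase and depend only on $p$. On $[\frac12,1]$ they decrease and depend only on $q$.

For every dialogue of these orders, there are $p^0,p^1,q^0,q^1$ such that all four pairs $(p^\mu,q^\nu)$ produce the same messages, and the corresponding functions $\alpha_{\mu\nu}$ satisfy:

(a) $|V(\alpha_{00})-V(\alpha_{01})-V(\alpha_{10})+V(\alpha_{11})|=h^2$.

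(b) If $\xi,\xi':[0,1]\to[0,1]$ agree on $[0,\frac12]$, then $R(\alpha_{00},\xi)+R(\alpha_{01},\xi')\ge h^2/8$. If they agree on $[\frac12,1]$, the same holds with $\alpha_{10}$ in place of $\alpha_{01}$.

<u>Proof</u>: Put $h_0=1/10$ and $h_j=h_{j-1}/(5m_j+5)$. We build a tree $\mathcal T$ of intervals with root $[0,1]$. A node $v$ of level $j$ is an interval $[c_v-5h_j,c_v+5h_j]$, and its *core* is $[c_v-h_j,c_v+h_j]$. For $j<k$, its children are the $m_{j+1}+1$ equal parts of its core.

Let $\psi_v$ equal $h_j$ on the core, vanish outside $v$, and be linear on the two ramps between. The ramps have slopes $\pm\frac14$, and distinct ramps do not overlap. Hence, for $p\in P=[-1,1]^{\mathcal T}$, the function

$$H_p(\theta)=\frac\theta2+\sum_vp_v\psi_v(\theta)$$

maps $[0,1]$ onto $[0,\frac12]$ with slopes in $[\frac14,\frac34]$. Define $\alpha_{p,q}(t)=H_p^{-1}(t)$ for $t\le\frac12$, and $\alpha_{p,q}(t)=H_q^{-1}(1-t)$ for $t\ge\frac12$. These functions have the stated shape. The distribution function of $\alpha_{p,q}$ is $H_p+H_q$.

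Let $S_v$ consist of $v$ and its descendants. We claim that for each $j\le k$ there are a node $v$ of level $j$ and $S_v$-essential sets $X,Y$ such that, on $X\times Y$, the first $j$ messages are constant and

$$\sum_{u\text{ a proper ancestor of }v}(p_u+q_u)\,h_{\operatorname{level}(u)}=\tfrac12-c_v. \tag{7}$$

For $j=0$ take $X=Y=P$. Suppose the claim holds for some $j<k$ and, by symmetry, that the next message depends on $p$. By Lemma 2, $X\cap\{p_v=0\}$ is essential for the union of the sets $S_{v'}$ over the $m_{j+1}+1$ children $v'$. Lemma 3 gives a child $v'$ and an $S_{v'}$-essential subset $X'$ on which the next message is constant. Put

$$Y'=Y\cap\{q_v=(c_v-c_{v'})/h_j\}.$$

This set is $S_{v'}$-essential by Lemma 2. Equation (7) holds for $v'$ on $X'\times Y'$, which proves the claim.

Take $j=k$. By Lemma 2 we may choose $p^0,p^1\in X$ and $q^0,q^1\in Y$ with $p^0_v=q^0_v=-\frac12$ and $p^1_v=q^1_v=\frac12$. Write $c=c_v$ and $s=p_v+q_v$. By (7), on the core of $v$,

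$$H_p(\theta)+H_q(\theta)-\tfrac12=\theta-c+sh .$$

The median is therefore $c-sh$. The left side is the derivative of the function minimized in (4), so

$$V(\alpha_{p,q})=\frac c2+\int_0^1(\alpha_{p,q}-c)^+\,dt-\frac{s^2h^2}2 .$$

The integral is a function of $p$ plus a function of $q$. The four values of $s$ are $-1,0,0,1$. This proves (a).

For (b), the medians of $\alpha_{00}$ and $\alpha_{01}$ are $c+h$ and $c$. On $[0,\frac12]$ these two functions have a common value $\alpha$. Where $c<\alpha<c+h$, the two integrands defining $R$ add up to

$$(c+h-\alpha)\xi+(\alpha-c)(1-\xi)\ge\min(c+h-\alpha,\ \alpha-c).$$

Since $H_p'=\frac12$ on the core, the right side integrates to $h^2/8$. The other half is treated in the same way. This completes the proof.

## THE GENERAL PROBLEM

We now show that a small copy of the allocation problem is present whenever the Larsen–Polak procedure can fail.

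<u>Theorem 2</u>: Fix $C$, $D$, $T$ and a positive, continuously differentiable $b$. Exactly one of the following holds for the constraints (1).

(i) For every bounded measurable $a$, the Larsen–Polak plan is feasible, and hence optimal.

(ii) There is a constant $c>0$ with the following property. For every method with $k$ sweeps of order at most $m$, some measurable $a$ with $\|a\|_\infty\le1$ makes the estimate wrong by at least

$$c\,(5m+5)^{-8k\lceil T\rceil}. \tag{8}$$

Also, some such $a$ makes the plan either infeasible or short of the optimum by at least (8).

<u>Proof</u>: The statements exclude each other, because the Larsen–Polak procedure is a sweep method. Suppose that (i) fails. Then some rule $U^-$ with entries $0$ and $1$ makes a capacity negative.

<u>A Rule Which Just Exhausts a Capacity</u>. Choose disjoint measurable subsets $Z_0$ and $Z_{i\nu}$ of $[0,1)$, for $1\le i\le n$ and $\nu=0,1$, each meeting every subinterval in positive measure. Their total measure can be made as small as we wish. To obtain them, list all pairs consisting of a label and a rational interval, and successively choose disjoint nowhere dense compact sets of small positive measure.

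For $0\le s\le T$ define a rule $U^s$ as follows.

- If the fractional part of $t$ lies in $Z_{i\nu}$ and $\lfloor t\rfloor\equiv\nu\pmod2$, entry $i$ is $1$ and the others are $0$.
- At all other instants whose fractional part lies in one of the chosen sets, $U^s=0$.
- At the remaining instants, $U^s=U^-$ before $s$ and $U^s=0$ after $s$.

By Gronwall's inequality, the capacity depends continuously in the supremum norm on the rule in $L^1$. If the chosen sets are small enough, the least capacity over all components and times is therefore positive for $s=0$ and negative for $s=T$. Fix an $s$ for which it is zero.

Call this rule $U$, its plan $\bar x$, and its capacity $\bar w$. Let $t^*>0$ be the first instant at which a component of $\bar w$ vanishes, and let $j$ be such a component.

<u>Departures from the Rule</u>. For any $x$, with capacity $w$, put

$$\rho=x-Uw=(x-\bar x)-UK(x-\bar x).$$

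Gronwall's inequality gives

$$\|w-\bar w\|_\infty\le\text{const}\cdot\|\rho\|_1. \tag{9}$$

Let the row vector $\gamma$ solve the backward Volterra equation

$$\gamma(s)=C^j1_{s<t^*}+D^j1_{s<t^*-1}+\int_s^T\big[\gamma(t)U(t)C+\gamma(t+1)U(t+1)D\big]\,dt .$$

It vanishes after $t^*$, and is Lipschitz apart from possible jumps at $t^*$ and $t^*-1$. Changing the order of integration gives

$$\int_0^T\gamma\rho\,dt=\big(K(x-\bar x)\big)_j(t^*)=w_j(t^*). \tag{10}$$

Taking $x=0$ shows that $\gamma$ is not almost everywhere zero. Choose an index $i$ and a nondegenerate compact interval $J\subset(0,t^*)$ on which $\gamma_i$ has no zero. We choose $J$ with no point congruent to $0$, $T$ or $t^*$ modulo $1$. On $J$ we have $\bar w>0$.

The interval $J+1$ lies either inside $[0,T]$ or beyond it. Suppose it lies inside, and let $D_{li}\ne0$. Then $\bar w_l$ cannot vanish on a subinterval of $J+1$. To see this, note that almost everywhere

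$$\dot{\bar w}_l(t)=\dot b_l(t)+C^lU(t)\bar w(t)+D^lU(t-1)\bar w(t-1).$$

This equals $\dot b_l(t)$ when the fractional part of $t$ lies in $Z_0$. It equals $\dot b_l(t)+D_{li}\bar w_i(t-1)$ when the fractional part lies in $Z_{i\nu}$ with $\nu\equiv\lfloor t-1\rfloor\pmod 2$. Both continuous functions would vanish on dense subsets of the subinterval, hence throughout it, although their difference is nonzero.

Shrinking $J$ finitely many times, we may therefore assume that $\bar w_l>0$ on $(J+1)\cap[0,T]$ whenever $D_{li}\ne0$.

<u>The Objective</u>. The entry $U_i$ takes each of the values $0$ and $1$ on a subset of $J$ of positive measure. By the Lebesgue density theorem and continuity, for every small $\delta>0$ there is an interval $I=[t_0,t_0+\delta]\subset J$ with $\int_IU_i=\delta/2$. Put $\omega=\bar w_i(t_0)$. Both $\omega$ and $|\gamma_i(t_0)|$ are bounded above and away from zero, independently of $\delta$.

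Let $\Pi(x)$ be the sum over $l$ of the integrals $\int_0^T(1-2U_l)\rho_l\,dt$, with $I$ omitted from the integral for $l=i$. This is an affine functional of $x$. For feasible $x$ we have $(1-2U_l)\rho_l=|\rho_l|$, and so $\Pi(x)\ge0$.

Put $\iota=0$ if $\gamma_i<0$ on $J$, and $\iota=1$ otherwise. For measurable $\alpha:[0,1]\to[0,1]$ define

$$\Phi(x)=\int_I\Big[\alpha\Big(\frac{t-t_0}\delta\Big)-\iota\Big]x_i(t)\,dt-M\,\Pi(x), \tag{11}$$

where the constant $M$ will be fixed shortly. Up to an additive constant independent of $\alpha$, this is $\int ax$ for an objective $a$. That objective is bounded independently of $\delta$ and $\alpha$, and depends on $\alpha$ only through the displayed term on $I$. Constants in $O(\cdot)$ below are independent of $\delta$, $\alpha$ and the plan.

<u>An Upper Estimate</u>. Let $x$ be a feasible plan, with rule $\Lambda$, and put $\xi(\tau)=\Lambda_i(t_0+\delta\tau)$. Since $\|\rho\|_1\le\Pi+O(\delta)$, (9) gives $w_i=\omega+O(\Pi+\delta)$ on $I$. The first term of (11) is therefore

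$$\omega\delta\int_0^1(\alpha-\iota)\xi+O(\Pi+\delta^2).$$

On $I$ we have $\rho_i=(\Lambda_i-U_i)w_i$. Thus (10) and $w_j(t^*)\ge0$ give

$$\gamma_i(t_0)\,\omega\delta\Big(\int\xi-\tfrac12\Big)\ge-O(\Pi+\delta^2).$$

By (5),

$$\int(\alpha-\iota)\xi=V(\alpha)-\frac\iota2-R(\alpha,\xi)+(\theta^*-\iota)\Big(\int\xi-\tfrac12\Big).$$

The ratio $(\theta^*-\iota)/\gamma_i(t_0)$ is bounded and nonpositive. Hence the last term, multiplied by $\omega\delta$, is at most $O(\Pi+\delta^2)$. Fix $M$ large enough to absorb all the terms $O(\Pi)$. We obtain

$$\Phi(x)\le\omega\delta\Big[V(\alpha)-\frac\iota2-R(\alpha,\xi)\Big]+O(\delta^2). \tag{12}$$

<u>A Lower Estimate</u>. Let $\xi$ solve (4) with $\int\xi=\frac12$. Let $x'$ agree with $\bar x$, except that $x'_i(t)=\omega\,\xi((t-t_0)/\delta)$ on $I$. Then $\int_I(x_i'-\bar x_i)=O(\delta^2)$.

Let $E$ be the set of pairs $(l,t)$ for which either $t\in I$, or $t\in(I+1)\cap[0,T]$ and $D_{li}\ne0$. The capacity $w'$ of $x'$ differs from $\bar w$ by $O(\delta)$ on $E$ and by $O(\delta^2)$ elsewhere. Consequently:

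- $\Pi(x')=O(\delta^2)$;
- $x'\le w'+O(\delta)$ on $E$, and $x'\le w'+O(\delta^2)$ elsewhere;
- $w'>0$ on $E$ for small $\delta$, by the choice of $J$.

Replace $x'$ by $\min(x',w')$ on $E$. This gives $x''\ge0$ with $\|x''-x'\|_1=O(\delta^2)$. Since $b$ is bounded away from zero, $x''\le(1+N\delta^2)b+Kx''$ for a constant $N$. Thus $x''/(1+N\delta^2)$ is feasible, and lies within $O(\delta^2)$ of $x'$ in $L^1$. Together with (12), this shows that the supremum over feasible plans is

$$\sup\Phi=\omega\delta\Big[V(\alpha)-\frac\iota2\Big]+O(\delta^2). \tag{13}$$

<u>Conclusion of the Proof</u>. Use the family of Theorem 1 for $2k\lceil T\rceil$ messages of order $m$, so that $h=\frac1{10}(5m+5)^{-2k\lceil T\rceil}$. Divide the objectives (11) by a fixed constant to make their norms at most $1$, and apply the method. Lemma 1(ii) gives a dialogue, which we pad with zeros to the required size. Theorem 1 then gives four objectives with the same messages.

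The four estimates coincide. By (13) and Theorem 1(a), the alternating sum of the four optimal values has absolute value at least $\omega\delta h^2-O(\delta^2)$ before the normalization.

The rules for $\alpha_{00}$ and $\alpha_{01}$ agree on the left half of $I$. If both plans are feasible, then (12), (13) and Theorem 1(b) show that their losses add up to at least $\omega\delta h^2/8-O(\delta^2)$ before the normalization.

Take $\delta$ to be a sufficiently small constant multiple of $h^2$. Both quantities are then at least a positive constant times $h^4$, which gives (8). This completes the proof.

## A SPECIAL CASE

Take $n=2$, $T=1$, $D=0$, and

$$C=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\qquad b=(1,\tfrac12),\qquad a=(\alpha,0),\qquad0\le\alpha\le1. \tag{14}$$

The plan of a rule $\Lambda$ has $x_1=\Lambda_1$, and is feasible exactly when $\int\Lambda_1\le\frac12$. The optimal value is $V(\alpha)$. For this problem we can determine the effect of each sweep up to an absolute constant factor.

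<u>Theorem 3</u>: For problem (14), every method with sweeps of orders $m_1,\dots,m_k$ has an estimate which is wrong by at least

$$\frac1{400}\prod_{j=1}^k(5m_j+5)^{-2} \tag{15}$$

for some $\alpha$. Even if one further sweep of any order is allowed, for some $\alpha$ the plan is infeasible or loses at least one quarter of (15). In both statements $\alpha$ may be taken piecewise linear and single-peaked, with Lipschitz constant at most $4$.

<u>Proof</u>: Apply Theorem 1 to the first $k$ messages of Lemma 1(i), with $\tau=\frac12$. The estimate depends only on these messages and on one of $p,q$. Its alternating sum over the four objectives is therefore zero, and by (a) one error is at least $h^2/4$.

With a further sweep, consider the half where that sweep starts. The rule there is determined by the first $k$ messages and that half's parameter. By (b) and (5), one of two plans is infeasible or loses at least $h^2/16$. This completes the proof.

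<u>Theorem 4</u>: Let $m_1,\dots,m_k\ge50$. For problem (14) there is a method with sweeps of these orders, with all $f_j$ and $f_j^0$ Lipschitz, whose estimate is correct to within

$$\prod_{j=1}^k(2500/m_j)^2 \tag{16}$$

for every measurable $\alpha:[0,1]\to[0,1]$. With one further sweep of order $m_k$, its plan is always feasible and loses at most (16).

<u>Proof</u>: Put

$$r_j=\lfloor m_j/25\rfloor,\qquad\varepsilon_0=1,\qquad\varepsilon_j=2000\,\varepsilon_{j-1}/r_j^2,\qquad\eta=\tfrac14\min(1,\varepsilon_k).$$

Since $r_j\ge m_j/38$, it suffices to achieve error $2\varepsilon_k$.

<u>Smoothing</u>. For $\beta\in[0,1]$ define a probability measure $G_\beta$. It gives weight $1-\eta$ to the uniform distribution on $[(1-\eta)\beta,(1-\eta)\beta+\eta]$, and weight $\eta$ to the uniform distribution on $[0,1]$. Then $\int|\theta-\beta|\,dG_\beta(\theta)\le2\eta$. The mass and first moment of an interval are Lipschitz in $\beta$ and in the endpoints.

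Let $\mu=\int_0^1G_{\alpha(t)}\,dt$. Its density is at least $\eta$. Let $F$ be its distribution function, and put

$$\phi(\theta)=\frac\theta2+\int(\beta-\theta)^+d\mu(\beta).$$

The function $\phi$ is minimized at the median of $\mu$, and $|\min\phi-V(\alpha)|\le2\eta$.

A *window* is an interval $W=[\ell,u]\subset[0,1]$ containing this median. We measure it by

$$A(W)=\int_W\sqrt{|W|\operatorname{dist}(\theta,\partial W)}\;d\mu(\theta).$$

The first window is $[0,1]$, for which $A\le\varepsilon_0$. The sweeps alternate in direction. Sweep $j$ receives a window with $A(W)\le\varepsilon=\varepsilon_{j-1}$ and $|W|\ge w_0$, where $w_0>0$ depends on $j$ but not on $\alpha$. We write $r=r_j$ and construct the next window.

<u>The Equations of One Sweep</u>. Cut $W$ at the distances $\frac12(i/r)^4|W|$ from either end, for $0\le i\le r$. This gives $2r$ *cells*, indexed $0,\dots,r-1$ from the nearer end. A cell of index $i$ has length between $|W|/(2r^4)$ and $2(i+1)^3|W|/r^4$.

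For $i\ge1$ give the cell the *quota* $\kappa_i=\varepsilon r/(i^2|W|)$, which is at least $\varepsilon/r$. On this cell the integrand of $A(W)$ is at least $\varepsilon/(\sqrt2\,r\kappa_i)$. Hence

$$\sum_{\text{cells of index }i\ge1}\frac{\mu(\text{cell})}{\kappa_i}\le\sqrt2\,r. \tag{17}$$

Choose $L\ge1$ with $2^{-L/2}\le\varepsilon/r$. Bisect each cell of positive index repeatedly, to depth $L$. The resulting intervals of depths $0,\dots,L$ are *nodes*, and inherit the quota of their cell. Those of depth $L$ are *terminal*. The two cells of index $0$, and the intervals $[0,\ell]$ and $[u,1]$, are also terminal nodes, without ancestors.

Each node $J$ has counters $d_J,e_J$, initially zero. Put $\chi(s)=\min(1,s^+)$. Let $g_J=\chi(d_J/\kappa_J-1)$ for nonterminal $J$, where $\kappa_J$ is its quota, and let $g_J=0$ for terminal $J$. Define

$$\pi_J=(1-g_J)\prod_{J'\text{ a proper ancestor of }J}g_{J'} .$$

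With time measured in the direction of the sweep, the equations are

$$\dot\ell=\dot u=0,\qquad\dot d_J=\pi_J\,G_{\alpha(t)}(J),\qquad\dot e_J=\pi_J\int_J\theta\,dG_{\alpha(t)}(\theta). \tag{18}$$

Along every branch the $\pi_J$ add up to $1$. Hence the measures $\mu_J=\int_0^1\pi_J(t)\,G_{\alpha(t)}|_J\,dt$ add up to $\mu$. The final values of $d_J$ and $e_J$ are the mass and first moment of $\mu_J$. For nonterminal $J$ we have $d_J\le2\kappa_J$, since $\pi_J$ vanishes once that level is reached.

<u>Reduction of the Order</u>. A child has nonzero counters only if its parent exceeds its quota. By (17) there are at most $\sqrt2\,r$ such parents. Thus at most $2r+2+2\sqrt2\,r\le6r$ nodes have nonzero counters, and the vector $Y$ of all counters always has at most $12r$ nonzero entries.

Let $Q$ be a Vandermonde matrix with $24r$ rows and one column for each counter, generated by distinct numbers. Any $24r$ or fewer columns are independent. Hence $Q$ has a Lipschitz inverse on the vectors with at most $12r$ nonzero entries. The right side of (18) is Lipschitz on the compact set where the counters and $\alpha(t)$ lie in $[0,1]$ and $0\le\ell\le u-w_0\le1-w_0$.

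Extend both maps, componentwise, to globally Lipschitz maps. Multiplying the counter equations by $Q$ then gives a Lipschitz system of order $24r+2\le m_j$. By uniqueness its solution is $(\ell,u,QY)$, from which $Y$ is recovered. Unused equations are set to zero.

<u>The Next Window</u>. From the final counters form

$$F^-(\theta)=\sum_{J\subset[0,\theta]}d_J,\qquad F^+(\theta)=1-\sum_{J\subset[\theta,1]}d_J .$$

These functions are nondecreasing, and $F^-\le F\le F^+$. Their difference is the sum of $d_J$ over the nodes with $\theta$ in their interior. Put $\zeta=\min(\varepsilon/r,\ \eta w_0/(5r^4))$, and define $W'=[\ell',u']$ by

$$\ell'=\ell+\int_W\chi\Big(\frac{1/2-F^+}\zeta\Big)d\theta,\qquad u'=u-\int_W\chi\Big(\frac{F^--1/2}\zeta\Big)d\theta .$$

The terminal nodes in $W$ occupy fixed fractions of it, and $F^\pm$ are constant inside each. So $\ell'$ and $u'$ are Lipschitz functions of the final state.

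Inside a terminal node of $W$ containing the median, $F^-\le\frac12\le F^+$. Hence $W'$ contains that node. It is therefore a window, of length at least $2^{-L}w_0/(2r^4)$.

For $\theta$ interior to $W'$, monotonicity gives $F^+(\theta)>\frac12-\zeta$ and $F^-(\theta)<\frac12+\zeta$. Thus

$$|F(\theta)-\tfrac12|\le\zeta+F^+(\theta)-F^-(\theta). \tag{19}$$

At cell endpoints $F^+=F^-$, and every cell has mass greater than $2\zeta$. So at most one cell endpoint is interior to $W'$, and $W'$ lies in two adjacent cells. Let their indices be $i\le i'$.

If $i=0$, then $|W'|\le8|W|/r^4$, and so $A(W')\le\sqrt8\,\varepsilon/r^2$.

If $i\ge1$, let $\delta$ be the greater of the two cell lengths, and let $\kappa=\kappa_i$ be the greater quota. Since $i'+1\le\min(3i,r)$,

$$\delta\kappa\le\frac{2(i'+1)^3\varepsilon}{i^2r^3}\le\frac{18\,\varepsilon}{r^2}. \tag{20}$$

For $1\le\nu\le L$, the endpoints of the nodes of depth $\nu$ are at most $2^{-\nu}\delta$ apart. Each is interior to at most $\nu$ nodes, all nonterminal. The points of $W'$ farther than $2^{-\nu}\delta$ from its boundary, if there are any, lie between two such endpoints interior to $W'$. By (19), their mass is at most $2\zeta+4\nu\kappa\le6\nu\kappa$. Since $|W'|\le2\delta$, we obtain

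$$A(W')\le\sqrt2\,\delta\Big(\sum_{\nu\ge1}6\nu\kappa\,2^{(1-\nu)/2}+2^{-L/2}\Big)\le101\,\delta\kappa\le\frac{2000\,\varepsilon}{r^2}.$$

In both cases $A(W')\le\varepsilon_j$, and the construction continues.

<u>The Estimate</u>. After the last sweep let

$$\hat V=\max\Big\{\sum_J\xi_Je_J:\ 0\le\xi_J\le1,\ \sum_J\xi_Jd_J\le\tfrac12\Big\}. \tag{21}$$

By finite linear programming duality, $\hat V$ is the minimum over $\theta\ge0$ of

$$\hat\phi(\theta)=\frac\theta2+\sum_J(e_J-\theta d_J)^+ .$$

Because $W$ contains the median, $\hat\phi$ is nonincreasing before $W$ and nondecreasing after it. Its minimum is therefore attained in $W$. Moreover,

$$\phi(\theta)-\hat\phi(\theta)=\sum_J\min\Big\{\int(\beta-\theta)^+d\mu_J(\beta),\ \int(\theta-\beta)^+d\mu_J(\beta)\Big\}.$$

Each term is at most $d_J|J|$, and vanishes unless $\theta$ is interior to $J$.

In a cell of index $i\ge1$ and length $\delta$, the sum is at most $4\kappa_i\delta+2^{-L}\delta\le90\varepsilon/r^2$, by the calculation in (20). In a cell $J$ of index $0$ it is at most

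$$\int_J\operatorname{dist}(\beta,\partial W)\,d\mu(\beta)\le\sqrt{|J|/|W|}\;A(W)\le\varepsilon/r^2 .$$

Hence $0\le\min\phi-\hat V\le\varepsilon_k$, and $|\hat V-V(\alpha)|\le\varepsilon_k+2\eta$.

<u>The Plan</u>. One further sweep, with zero right side, makes the final state of sweep $k$ available at every instant. Let $(\xi_J)$ be the lexicographically first maximizer in (21), which is a Borel function of that state. Read $\pi_J(t)$ from the trajectory of sweep $k$, and set

$$\Lambda_1(t)=\sum_J\xi_J\,\pi_J(t)\,G_{\alpha(t)}(J),\qquad\Lambda_2=0 .$$

Then $0\le\Lambda_1\le1$ and $\int\Lambda_1=\sum\xi_Jd_J\le\frac12$, so the plan is feasible. Its return differs from $\sum\xi_Je_J=\hat V$ by at most $2\eta$. Its loss is therefore at most $\varepsilon_k+4\eta\le2\varepsilon_k$. This completes the proof.

<u>Remark</u>: For $0<\varepsilon\le1$, consider the least common order with which $k$ sweeps find the value of (14) to within $\varepsilon$. Theorems 3 and 4 place it between $\varepsilon^{-1/(2k)}/200$ and $\lceil2500\,\varepsilon^{-1/(2k)}\rceil$, for every $k$.

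## CONCLUDING REMARKS

<u>The Continuity Assumption</u>. Some regularity of the equations is necessary for a lower bound. Divide time into many short intervals. On alternate intervals, let one variable integrate $\alpha$. On the others, let a second variable append a rounded copy of the first to its own digits. This discontinuous sweep of order $2$ records any objective with Lipschitz constant $4$ to any prescribed accuracy. Theorem 3 shows that continuous equations cannot imitate it, however steep they are.

<u>Computational Aspects</u>. The equations of Theorem 4 have very large Lipschitz constants. They establish the exponent in (15), and are not proposed as a practical algorithm.

<u>Open Questions</u>. We do not claim that the exponent in (8) is sharp. Nor do we know whether every problem (1) admits sweeps of fixed order whose error decreases geometrically with their number. The hard objectives in Theorem 2 are bounded and measurable, as allowed in [3], but need not be piecewise continuous. Finally, the alternative is proved only when $B$ is the identity.

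## APPENDIX

### AN EXAMPLE

The constraints of [3] have the general form $x\ge0$, $Bx\le b+Kx$. One might hope to extend their Theorem 9 to all nonnegative $B$ by using more sweeps. This is impossible even for two activities. Take $T=1$, $D=0$, and

$$B=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\4&0\end{bmatrix},\qquad b=(1,0).$$

One unit of labor is divided between building a plant, at rate $x_1$, and operating it, at rate $x_2$. Let $a(t)=(\alpha(2t)-1,\,0)$ for $t\le\frac12$, and $a(t)=(-1,\frac12)$ afterward.

Let $z$ and $z'$ be the integrals of $x_1$ over the first and second halves of $[0,1]$. The return from the second half is at most

$$-z'+\tfrac14\min(1,\,4z+4z')\le\min(\tfrac14,z).$$

Equality is attained by $x_1=0$ and $x_2=\min(1,4z)$. With $\xi(\tau)=x_1(\tau/2)$, the best total return is therefore

$$\frac12\Big[\int_0^1\alpha\xi-\Big(\int_0^1\xi-\tfrac12\Big)^+\Big].$$

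By (5) and $0\le\theta^*\le1$, its maximum over $0\le\xi\le1$ is $V(\alpha)/2$. Apply Lemma 1(i) with $\tau=\frac14$, and then Theorem 1(a). Every method with sweeps of orders $m_1,\dots,m_k$ misjudges the optimal value of this problem, for some $\alpha$, by at least one half of (15).
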